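# Spatial Induction at Linear Width: Optimal Shared-Head Circuits for Multidimensional Cellular Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial induction head predicts an unknown cellular automaton in context by gathering a scattered neighborhood and matching it against earlier occurrences. Kazemian, Xu, Thickstun and Dean built such a circuit with one attention head per layer, at widths cubic in the neighborhood size $k$. In the same architecture, we reduce the widths to linear in $k$ whenever the spatial dimension is fixed or the torus is large relative to the neighborhood. Quadratic widths suffice on every torus. The construction stores exponential features in the positional table, so that different value coordinates of one head read different cells. In fixed dimension, a head of query–key dimension four gathers any neighborhood exactly. The circuit approximates the Bayes predictor multiplicatively at every query and extends to a softmax readout. We also prove that the widths of the gather are optimal up to constants at any precision, and that every two-layer transformer meeting the prediction guarantee has width times bit scale $\Omega(k)$. Our circuit attains the latter bound up to a factor $k^{o(1)}$.

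## 1 Introduction

An induction head records a context in one layer and retrieves its earlier continuations in the next (Olsson et al., 2022). On a grid, the first step is harder, because flattening separates cells that were adjacent. Kazemian et al. (2026) study this problem for cellular automata. Their main theorem shows that a two-layer *spatial induction head*, using only learned absolute positions, approximates the Bayes predictor at widths independent of the grid volume and the horizon.

Their circuits pay for the neighborhood in one of two ways. Suppose that $m\le 2k$ cells must be routed, each with $V$ possible states. The circuit uses either $m$ heads, or one shared head with widths of order $m^3$. The shared head colors the grid and decodes every pair consisting of an offset and a color. Since at least $m$ colors are needed, even the best coloring gives a quadratic MLP.

This leaves two questions. Can one head do the work of $m$ heads at only linear width? And how wide must a two-layer transformer be to solve the task at all?

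**Contributions.**

- **Linear-width gather:** One head and a ReLU MLP recover all routed states exactly, at the sizes in Table 1 (Theorem 5).
- **Bayesian matching:** The resulting circuit has a multiplicative guarantee at every query, including queries with no matching precedent. A Layer-2 MLP of size independent of $k$ and the grid gives a softmax readout (Theorem 6).
- **Optimality of the gather:** An exact one-head gather needs $(m-1)(V-1)$ hidden units, whatever its weights (Theorem 7).
- **A bound for all two-layer circuits:** Width times bit scale must be $\Omega(k\log V)$, for any number of heads (Theorem 8).

| Circuit | Layer-1 heads | $d_{\rm MLP}$ | $d_{\rm model}$ | Layer-1 query–key dimension |
|---|---|---|---|---|
| Kazemian et al., dedicated | $m$ | $0$ | $O(mV+d)$ | $O(d)$ per head |
| Kazemian et al., shared | 1 | $O(m^3V)$ | $O(m^3+md\log m+mV)$ | $O(md\log m)$ |
| Construction I | 1 | $O(2^dmV)$ | $O(2^dm+V)$ | $4$ |
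| Construction II, wide torus | 1 | $\le 4m(V-1)+1$ | $O(m+V)$ | $O(m)$ |
| Construction III | 1 | $O(m^2V)$ | $O(m^2+V)$ | $O(m)$ |

*Table 1: Sizes of the end-to-end circuits in spatial dimension $d$. All constants are absolute.*

## 2 Related work

**Induction heads and Markov chains.** Early constructions for order-$k$ chains use one head per lag (Edelman et al., 2024; Nichani et al., 2024). Rajaraman et al. (2024) and Ekbote et al. (2025) obtain one head per layer at width $O(V)$, with three and two layers respectively. They treat contiguous contexts, and use relative positions, layer normalization and precision linear in $k$. Those first two components are absent from our model, and a displacement-only bias cannot isolate the usual toroidal neighborhoods (Kazemian et al., 2026). Our closest predecessors are Lemma 6 and Theorems 7 and 9 of Kazemian et al. We keep their encoding of a state in an attention weight and their threshold decoding. The token that supplies Dirichlet pseudocounts appears in their work and in D'Angelo et al. (2026).

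**Selecting several tokens with attention.** Cordonnier et al. (2020) express convolutions by quadratic scores, with one head per offset. LASER (Duvvuri and Dhillon, 2024) exponentiates the values. The Free Energy Mixer (Lu and Yang, 2026) uses this operation to let each channel select its own token. Both modify the attention layer. We apply this tilting idea to positional features within standard attention, and choose the tilts so that the selected cells move with the query.

**Sparse attention patterns.** Polynomials give low-rank representations of sparse sign patterns (Alon et al., 1985). Sanford et al. (2023) address all $m$-subsets of $N$ keys in dimension $O(m\log N)$ at bounded precision, or $O(m)$ at infinite precision. For $N$ prescribed subsets, our Lemma 4 gives dimension $O(m)$ with polynomial weights.

**Communication lower bounds.** Theorem 8 uses the attention-to-communication reduction of Sanford et al. (2023) and the causal protocol structure of Chen et al. (2024). Chakrabarti et al. (2026) prove precision bounds for testing equality in one layer.

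## 3 The task and the routing problem

We use the setting of Kazemian et al. (2026), and write $[n]=\{0,\dots,n-1\}$.

### 3.1 Cellular automata

**Definition 1 (Stochastic cellular automaton).** Let $\mathcal G=\mathbb Z_{W_1}\times\dots\times\mathbb Z_{W_d}$ with all $W_j\ge2$. Let $D\subseteq\mathcal G$ contain $k\ge1$ offsets, and let $V,T\ge2$. A trajectory assigns a state $x_{t,z}\in[V]$ to each $(t,z)\in[T]\times\mathcal G$. Initial states are independent and uniform. For $t\ge1$, the states are drawn conditionally independently from $f(\cdot\mid P_{t,z})$, where
$$P_{t,z}=(x_{t-1,z+\delta})_{\delta\in D}$$
is the *parent configuration*. The rows of the unknown kernel $f$ are independent $\mathrm{Dir}(\alpha\mathbf 1)$ vectors, with $\alpha>0$. We also consider *deterministic* kernels, whose rows are point masses.

### 3.2 Flattening and routing

The stream begins with a prior token $\star$ at position $0$. The time steps follow in order, each in row-major order, with a separator after every innermost row. The last separator of a step has its own token type. Let $N$ be the stream length and let $u=(0,\dots,0,1)$.

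**Definition 2 (Routing).** The cell $(t,z)$ has *address* $(t,z)$. A separator followed by the cell $(t,z)$ has address $(t,z-u)$. A position is *active* if it has an address with $t\ge1$. The *routing set* is $\mathcal U=D\cup(D+u)$, and $m=|\mathcal U|$. For an active position $n$ with address $(t,z)$ and for $\delta\in\mathcal U$, the *routing cell* $n_\delta$ is the position of $(t-1,z+\delta)$. Its state is $y_\delta(n)$.

We have $k\le m\le2k$, and every routing cell precedes $n$.

Call the torus *wide* if every nonzero element of $\mathcal U-\mathcal U$ has order at least $2m^2$. If the offsets have integer representatives whose coordinates differ by at most $R$, this holds once all $W_j\ge2m^2R$. So for a fixed neighborhood, all sufficiently large tori are wide.

### 3.3 The model

The input at position $n$ is a token embedding plus $W_Pp_n$, where $p_n\in\mathbb R^{d_p}$ is a free positional vector. Each of two layers adds the output of causal softmax heads to the residual stream $\mathbb R^{d_{\rm model}}$. It may then add the output of a ReLU MLP with one hidden layer. We write $d_{\rm MLP}$ for the hidden width in Layer 1. Arithmetic is exact.

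The *width* $w$ is the maximum of $d_{\rm model}$ and the total value dimension of the heads in either layer. The model has *bit scale* $b$ if $N$, all dimensions, and the absolute values of all parameters are at most $2^b$.

### 3.4 The Bayes target

A *query* is an active position $n$ followed by a cell. That cell has parent configuration $c=(y_{\delta+u}(n))_{\delta\in D}$. A *matching precedent* is an active cell $n'\le n$ with $(y_\delta(n'))_{\delta\in D}=c$. Let $n_c$ count the matching precedents, and let $n_{c,y}$ count those in state $y$. By Dirichlet conjugacy, the Bayes predictor is
$$\widehat P_\alpha(y\mid c)=\frac{n_{c,y}+\alpha}{n_c+V\alpha}.$$
The query is *resolvable* if $n_c\ge1$.

## 4 Linear-width spatial induction: construction and optimality

### 4.1 Channel systems

Suppose a head gives key $n'$ the logit $L\ell(n,n')$, and value coordinate $j$ equals $e^{L\psi_j(n')}$. For large $L$, output coordinate $j$ is dominated by the key that maximizes $\ell+\psi_j$. Different coordinates can have different maximizers.

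**Definition 3 (Channel system).** A channel system of *rank* $\rho$, *size* $J$ and *height* $h\ge1$ consists of:

1. vectors $Q_n,K_{n'}\in\mathbb R^\rho$, for active $n$ and cells $n'$, with $\ell(n,n'):=\langle Q_n,K_{n'}\rangle\le0$;
2. $J$ channels, each with a label in $\mathcal U$ and a potential $\psi_j$ mapping cells to $[-h,0]$.

For every active $n$ and every $\delta\in\mathcal U$, we require $\ell(n,n_\delta)\ge-h$. We also require a channel $j=j(n,\delta)$ with label $\delta$ such that
$$\ell(n,n_\delta)+\psi_j(n_\delta)\ \ge\ \ell(n,n')+\psi_j(n')+1\quad\text{for every cell }n'\ne n_\delta.\tag{1}$$

A channel always reports on the same offset. The MLP therefore decodes each channel once, whereas a color must be decoded once per offset.

### 4.2 Three constructions of the gather

Two of the constructions use the following primitive.

**Lemma 4 (Addressing with prescribed logits).** Let $N\ge2$, $1\le m\le N$ and $B\ge1$. For each $n\in[N]$, let $S_n\subseteq[N]$ have size at most $m$, and prescribe numbers $a_{n,i}\in[-B,0]$ for $i\in S_n$. There are vectors $Q_n,K_i$ of dimension at most $15m$, with entries bounded by $BN^{O(1)}$, such that $\langle Q_n,K_i\rangle=a_{n,i}$ for $i\in S_n$ and $\langle Q_n,K_i\rangle\le-B$ otherwise.

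**Theorem 5 (Shared-head gather).** Let $g:[V]\to\mathbb R^s$ be any code. One head of query–key dimension $\rho+1$ and one MLP write $(g(y_\delta(n)))_{\delta\in\mathcal U}$ exactly at every active position, with
$$d_{\rm MLP}=2J(V-1)+1,\qquad d_p=2\rho+2J+3,\qquad d_{\rm model}=d_p+J+ms+2V.$$
Each of the following choices is available.

- **(I) Quadratic score.** $J\le2^dm$ and $\rho=3$.
- **(II) Character tilts.** For any integer $r\ge1$, $J\le2^{r'}m$ and $\rho\le15m$. Here $r'=r$ on a wide torus and $r'=r+d$ otherwise. Apart from those storing $g$, the parameters are bounded by $(NV)^{O(r'm^{4/r})}$.
- **(III) Sorted tilts.** $J=m^2$ and $\rho\le15m$.

**Proof sketch.** For scalar positions $i,i'$, completing the square gives
$$-(i'-i)^2+2\xi i'=-(i'-i-\xi)^2+(\xi^2+2\xi i).$$
So under a quadratic score, a linear potential selects the key at displacement $\xi$. The last term rescales the output by a factor that depends only on the query position. We store that factor in the positional table and use it as a threshold. Wraparound gives each offset at most $2^d$ displacements. Construction II applies the same identity after mapping the grid to a few circles. Construction III assigns slopes by the order of the routing cells in the stream. Full proofs are in Appendices A and B.

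*Example.* For the binary 2D von Neumann automaton on $\mathbb Z_6^2$, Construction I has 19 channels and 39 hidden units. The shared-head construction of Kazemian et al. uses 206 hidden units.

*Remark.* Constant rank is impossible for a positional score that ranks the routing cells above all other cells, as theirs does. Take $\mathcal G=\mathbb Z_q\times\mathbb Z_2$ for an odd prime $q$, and $D=\{\text{nonzero squares}\}\times\mathbb Z_2$, so that $m=q-1$. After subtracting row thresholds, such a score has a submatrix with sign pattern $S=(\chi(z'-z))_{z,z'}-I$, where $\chi$ is the Legendre symbol. Gauss sums give $\|S\|\le\sqrt q+1$. Forster (2002) showed that a matrix with this sign pattern has rank at least $q/\|S\|=\Omega(\sqrt m)$.

### 4.3 Matching and Bayes-optimal prediction

**Theorem 6 (End-to-end spatial induction at linear width).** Fix $\alpha>0$, $\eta\in(0,1]$, and any choice of $(J,\rho)$ in Theorem 5. There is a two-layer transformer with one head per layer and
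$$d_{\rm MLP}=2J(V-1)+1,\qquad d_{\rm model}=2\rho+3J+2m+2V+3,$$
whose Layer-2 attention output $p$ is a distribution with the following properties.

1. *Stochastic rules.* On every trajectory and at every query,
$$\max_y\Bigl|\log\frac{p(y)}{\widehat P_\alpha(y\mid c)}\Bigr|\le\eta,\qquad D_{\rm KL}\bigl(\widehat P_\alpha(\cdot\mid c)\,\|\,p\bigr)\le\frac{\eta^2}2.$$
2. *Deterministic rules.* At every resolvable query, the correct state is the unique maximizer of $p$.
3. *Softmax readout.* A Layer-2 MLP of width $V\lceil\sqrt{2V/\eta}\,\rceil$ writes $V$ additional coordinates whose softmax $\tilde p$ satisfies $D_{\rm KL}(\widehat P_\alpha(\cdot\mid c)\,\|\,\tilde p)\le2\eta$ at every query.

In particular, $d_{\rm model}=O(k+V)$ and $d_{\rm MLP}=O(kV)$ in every fixed dimension. On wide tori these bounds hold with absolute constants.

**Proof sketch.** Gather with the code $g(y)=(y,y^2)$. The squared distance between two configurations is then a bilinear score. The gather is exact, so all matches tie, and the only error is the mass on nonmatches. See Appendix C.

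### 4.4 Lower bounds

Call Layer 1 an *exact one-hot gather* if, at every active position and on every trajectory, the one-hot vectors of all the $y_\delta(n)$ are affine functions of its output. The shared-head construction of Kazemian et al. is one.

**Theorem 7 (Size of a shared-head gather).** Let $m\ge3$. Every exact one-hot gather with one head satisfies
$$d_{\rm MLP}\ge(m-1)(V-1),\qquad d_{\rm model}\ge m(V-1).$$
If $d_{\rm MLP}\le CmV$, then also $d_p+V=\Omega_C(m)$.

With the one-hot code, Theorem 5 meets these bounds up to constants in fixed dimension and on wide tori. For $d_p$ this comparison applies when $V=o(m)$.

The next bound assumes nothing about the internal mechanism.

**Theorem 8 (Size of any two-layer predictor).** Fix any torus and any neighborhood with $k\ge2$, and let $T\ge2V|\mathcal G|+4$. Consider a two-layer transformer of width $w$ and bit scale $b\ge\log_2(16(2+V\alpha))$, with any number of heads, MLPs in both layers, and a linear or softmax readout $p$. Suppose that
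$$D_{\rm KL}\bigl(\widehat P_\alpha(\cdot\mid c)\,\|\,p\bigr)\le\kappa_0:=\frac1{32(2+V\alpha)^2}$$
at every resolvable query of every trajectory. Then $wb=\Omega(k\log V)$, with an absolute constant.

Both theorems are proved in Appendix D.

**Corollary 9 (The exponent is one).** Fix $d$, $V$, $\alpha$ and $\kappa\in(0,\kappa_0]$. Consider tasks with $k\to\infty$, $T\ge2V|\mathcal G|+4$ and $N\le k^{O(1)}$. The least product $wb$ that achieves divergence at most $\kappa$ at every resolvable query is $k^{1+o(1)}$. One head per layer attains it.

*Proof.* Theorem 8 gives the lower bound. For the upper bound, use Theorem 6 with Construction II and $r=\lceil\sqrt{\log_2m}\,\rceil$. Then $w=O(2^{r+d}m)=k^{1+o(1)}$ and $b=O((r+d)m^{4/r}\log N)=k^{o(1)}$. The Layer-2 parameters in Appendix C are only $O(\log N)$. ∎

## 5 Conclusion

One attention head can gather a spatial neighborhood at linear width, because positional values let its coordinates select different cells. This replaces the cubic cost of shared-head spatial induction by the optimal order, in fixed dimension and on wide tori.

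Three limits remain. On small tori of growing dimension, our general bound is only quadratic. Constructions I and III use very large weights, and Construction II is the one with controlled bit scale. Finally, the results concern representation and worst-case trajectories. They do not address training or lower bounds on average loss.

## Appendix A Addressing with polynomial weights

*Proof of Lemma 4.*

*Stage 1: buckets.* Put $\lambda=\lceil\log_2N\rceil$, $M=\lceil m/\lambda\rceil$ and $R=\min(m,6\lambda)$. Assign the keys independently and uniformly to $M$ buckets. A given bucket receives at least $6\lambda$ members of a given $S_n$ with probability at most
$$\binom m{6\lambda}M^{-6\lambda}\le(e/6)^{6\lambda}\le N^{-6}.$$
There are at most $N^2$ such events. Fix an assignment in which every bucket holds at most $R$ members of every $S_n$.

*Stage 2: nodes.* Draw $t_0,\dots,t_{N-1}$ independently and uniformly from $[0,1]$. Let $\pi(n,i)$ be the product of $|t_i-t_{i'}|$ over those $i'\in S_n\setminus\{i\}$ that lie in the bucket of $i$. For every $x\in[0,1]$ we have $\int_0^1|x-t|^{-1/2}dt<3$. Conditioning on $t_i$ therefore gives $\mathbb E\,\pi(n,i)^{-1/2}\le3^R$. Summing over all pairs, we can fix nodes with
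$$\pi(n,i)\ge\pi_0:=N^{-4}9^{-R}\ge N^{-O(1)}\quad\text{for all }n,i.$$

*Stage 3: interpolation.* Fix $n$ and a bucket, and let $S$ be the part of $S_n$ in that bucket. Define
$$F(X)=\sum_{i\in S}a_{n,i}\prod_{i'\in S\setminus\{i\}}\frac{X-t_{i'}}{t_i-t_{i'}}\ -\ \frac{(R+1)B}{\pi_0^3}\prod_{i\in S}(X-t_i)^2.$$
Then $F(t_i)=a_{n,i}$ for $i\in S$. For any other key $i$ in the bucket,
$$F(t_i)\le RB/\pi_0-(R+1)B/\pi_0\le-B.$$
The degree of $F$ is at most $2R$. Its coefficients are bounded by $2(R+1)B\,4^R\pi_0^{-3}\le BN^{O(1)}$.

Give each bucket a block of $2R+1$ coordinates. Let $K_i$ equal $(1,t_i,\dots,t_i^{2R})$ in its own block and zero elsewhere. Let $Q_n$ list the coefficients of its polynomials. Since $MR\le7m$ and $M\le m$, the dimension is at most $15m$. ∎

## Appendix B Layer 1: the shared-head gather

We first turn any channel system into a gather, and then construct the three systems. Together these prove Theorem 5.

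### B.1 Decoding a channel system

**Lemma B.1.** A channel system of rank $\rho$, size $J$ and height $h$ yields a gather at the widths of Theorem 5. At inactive positions it writes $g(0)$ in every block. Its parameters, apart from those storing $Q$, $K$ and $g$, are bounded by $(NV)^{O(h)}$.

*Proof.* Put $L=\log(8NV)$.

*Step 1: layout.* The token embedding $e_n\in\mathbb R^V$ is the state one-hot at cells and zero at other positions. The positional vector contains:

- $Q_n$ and $K_n$, set to zero where undefined;
- the $J$ values $e^{L\psi_j(n)}$, set to zero at non-cells;
- $J$ thresholds $\vartheta_j(n)$, chosen below;
- a constant $1$, and two coordinates $\mu_n,\omega_n$ reserved for Layer 2.

The stream also has $J$ coordinates for the head output, $ms$ for the gathered codes, and $V$ for the Layer-2 output. These start at zero. The totals are the stated $d_p$ and $d_{\rm model}$.

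*Step 2: attention.* Use the score
$$L\langle Q_n,K_{n'}\rangle+\sum_{v\in[V]}\bigl(\log(v+1)-2L\bigr)e_{n'}[v],$$
which has query–key dimension $\rho+1$. Let $A_j$ be the attention average of value $j$. At every position, $0\le A_j\le1$.

Fix an active $n$. A cell $n'$ in state $x$ has unnormalized weight $(x+1)e^{L(\ell(n,n')-2)}$, and a non-cell has weight $1$. The number $\nu_n$ of visible non-cells depends only on $n$. It satisfies $1\le\nu_n\le N$, because $\star$ is visible. Since $\ell\le0$, the partition function is $\nu_n(1+\zeta)$ with
$$0\le\zeta\le NVe^{-2L}\le\frac1{8V}.$$

For each selected channel $j=j(n,\delta)$, set
$$\vartheta_j(n)=\nu_n^{-1}\exp\bigl(L[\ell(n,n_\delta)+\psi_j(n_\delta)-2]\bigr)\in\bigl[e^{-L(2h+3)},1\bigr].$$
Set $\vartheta_j(n)=1$ for all other channels, and for all channels at inactive positions.

Write $y=y_\delta(n)$. By (1), the selected channel satisfies
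$$\frac{A_j}{\vartheta_j(n)}=\frac{y+1+\varepsilon}{1+\zeta},\qquad0\le\varepsilon\le NVe^{-L}=\frac18.$$
Since $y+1\le V$, it follows that
$$y+\tfrac78\ \le\ A_j/\vartheta_j(n)\ \le\ y+\tfrac98.\tag{2}$$

*Step 3: thresholds.* For each channel $j$ and each $v\in\{1,\dots,V-1\}$, put
$$H_{j,v}=3e^{L(2h+3)}\bigl(A_j-(v+\tfrac12)\vartheta_j(n)\bigr),\qquad I_{j,v}=\mathrm{ReLU}(H_{j,v})-\mathrm{ReLU}(H_{j,v}-1).$$
Each $H_{j,v}$ is a fixed linear function of the stream.

If $j$ is not selected, then $H_{j,v}<0$. If $j=j(n,\delta)$, then (2) gives $H_{j,v}\ge9/8$ when $y\ge v$, and $H_{j,v}<0$ when $y<v$. So the sum of $I_{j,v}$ over the channels labeled $\delta$ is exactly $\mathbf 1[y_\delta(n)\ge v]$. At inactive positions this sum is zero.

The output weights now form
$$g(y)=g(0)+\sum_{v=1}^{V-1}\bigl(g(v)-g(v-1)\bigr)\mathbf 1[y\ge v].$$
This uses $2J(V-1)$ hidden units, and one more for the constant. ∎

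### B.2 Construction I: a quadratic score

For a position $n$ with address $(t,z)$, where $z_j\in[W_j]$, put
$$\iota(n)=t|\mathcal G|+\sum_jz_j\prod_{l>j}W_l\in[N].$$
This map is injective on cells. Representing $\delta_j$ in $[W_j]$, we have
$$\iota(n_\delta)-\iota(n)=-|\mathcal G|+\sum_j(\delta_j-\epsilon_jW_j)\prod_{l>j}W_l,$$
where $\epsilon_j\in\{0,1\}$ records wraparound and vanishes if $\delta_j=0$. So each offset has at most $2^{|\operatorname{supp}\delta|}\le2^d$ displacements.

Create a channel labeled $\delta$ for each of its displacements $\xi$. Its potential is $2\xi\,\iota(n')$, shifted to have maximum zero. Take $\ell(n,n')=-(\iota(n')-\iota(n))^2$, which has rank at most $3$. Up to a term independent of $n'$, the sum $\ell+\psi$ equals
$$-(\iota(n')-\iota(n)-\xi)^2.$$
For $\xi=\iota(n_\delta)-\iota(n)$, this is zero at $n_\delta$ and at most $-1$ at every other cell. Thus (1) holds, with height $2N^2$.

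### B.3 Construction II: character tilts

In this construction and the next, it suffices to give potentials and routing logits $\ell(n,n_\delta)$ in $[-h,0]$ that satisfy (1) against the other *routing* cells. Indeed, apply Lemma 4 with $B=2h+1$, taking $S_n$ to be the routing cells of $n$, or empty if $n$ is inactive. The left side of (1) is at least $-2h$. Every non-routing cell has $\ell+\psi_j\le-2h-1$. We obtain a channel system of rank at most $15m$.

**Lemma B.2.** Put $\gamma=1/(4m^{2/r})$. There is a homomorphism $\theta:\mathcal G\to(\mathbb R/\mathbb Z)^{r'}$ such that any two distinct offsets in $\mathcal U$ are at circular distance at least $\gamma$ in some coordinate.

*Proof.* Let $q_0=2m^{2/r}\le2m^2$. A uniformly random homomorphism $\mathcal G\to\mathbb R/\mathbb Z$ maps an element of order $q$ to a uniform multiple of $1/q$. If $q\ge q_0$, the image has distance less than $\gamma$ from zero with probability at most $2\gamma+1/q\le m^{-2/r}$.

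Take $r$ independent homomorphisms. They all fail for a given difference of order at least $q_0$ with probability at most $m^{-2}$. A union bound over the $\binom m2$ pairs gives a choice that handles all such differences. On a wide torus there are no others.

Otherwise, append the $d$ maps $z\mapsto z_j/W_j$. A nonzero difference of order $q<q_0$ is sent by one of them to a nonzero multiple of $1/q$. Its distance from zero is at least $1/q>\gamma$. ∎

Represent $\theta(z)$ in $[0,1)^{r'}$, and define the real vector $\xi(z,\delta)=\theta(z+\delta)-\theta(z)$. It lies in $\theta(\delta)-\{0,1\}^{r'}$. Create a channel labeled $\delta$ for each vector $\xi$ in that set. Its potential at a cell with spatial location $z'$ is $2\gamma^{-2}\langle\xi,\theta(z')\rangle$, shifted to have maximum zero.

At an active position with address $(t,z)$, prescribe
$$\ell(n,n_\delta)=-\gamma^{-2}\|\xi(z,\delta)\|^2.$$
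For offset $\delta$, select the channel with $\xi=\xi(z,\delta)$. At the routing cell $n_{\delta'}$, the sum $\ell+\psi$ equals
$$-\gamma^{-2}\|\xi(z,\delta')-\xi(z,\delta)\|^2$$
plus a term independent of $\delta'$. The vector inside the norm is congruent to $\theta(\delta'-\delta)$ modulo $1$. By Lemma B.2, the displayed expression is at most $-1$ unless $\delta'=\delta$.

This proves (1), with $J\le2^{r'}m$ and $h=2r'\gamma^{-2}=32r'm^{4/r}$. Lemmas 4 and B.1 give the parameter bound.

### B.4 Construction III: sorted tilts

For $\delta\in\mathcal U$ and $1\le i\le m$, create a channel $(\delta,i)$ with label $\delta$ and potential $2i(n'-N)$. List the routing cells of $n$ as $a_1<\dots<a_m$. Prescribe
$$\ell(n,a_1)=0,\qquad\ell(n,a_{l+1})=\ell(n,a_l)-(2l+1)(a_{l+1}-a_l).$$
In channel $(\delta,i)$, the increment of $\ell+\psi$ from $a_l$ to $a_{l+1}$ is $(2i-2l-1)(a_{l+1}-a_l)$. This is at least $1$ for $l<i$ and at most $-1$ for $l\ge i$. Selecting the channel $(\delta,i)$ with $a_i=n_\delta$ gives (1), with $J=m^2$ and $h=2mN$. This completes the proof of Theorem 5. ∎

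## Appendix C Layer 2: matching and the end-to-end guarantee

*Proof of Theorem 6.* Apply Theorem 5 with $g(y)=(y,y^2)$, which gives the stated widths. Put
$$\beta=\log\bigl(N(1+1/(\alpha\eta))\bigr).$$
Let $\mu_{n'}=\mathbf 1[n'=0]$. Let $\omega_{n'}$ equal $\log(V\alpha)$ at $\star$, zero at active cells, and $-\beta$ elsewhere.

Let $c$ be the query configuration. Let $c'=(y_\delta(n'))_{\delta\in D}$ at an active key, and $c'=0$ at an inactive key. By Lemma B.1, the quantities $c,\|c\|^2$ are linear in the query's stream, and $c',\|c'\|^2$ are linear in the key's stream. Hence
$$-\beta(1-\mu_{n'})\|c\|^2+2\beta\langle c,c'\rangle-\beta\|c'\|^2+\omega_{n'}$$
is a bilinear score. It equals $\log(V\alpha)$ at $\star$, and $-\beta\|c-c'\|^2+\omega_{n'}$ elsewhere. So matching precedents score zero, and all remaining keys other than $\star$ score at most $-\beta$.

Use the value $e_{n'}+V^{-1}(1-\langle\mathbf 1,e_{n'}\rangle)\mathbf 1$. This is the state one-hot at cells and the uniform distribution elsewhere. The output is
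$$p(y)=\frac{n_{c,y}+\alpha+\epsilon_y}{n_c+V\alpha+\epsilon},\qquad\epsilon_y\ge0,\qquad\epsilon=\sum_y\epsilon_y\le Ne^{-\beta}<\min(1,\alpha\eta).$$

*Part 1.* Both the numerator and the denominator exceed their Bayes counterparts by a factor in $[1,1+\eta]$. Hence $Y(y)=\log(p(y)/\widehat P_\alpha(y\mid c))$ lies in $[-\eta,\eta]$. Taking expectations under $\widehat P_\alpha$, Hoeffding's lemma gives
$$0=\log\mathbb Ee^Y\le\mathbb EY+\eta^2/2.$$
The divergence is $-\mathbb EY$, so it is at most $\eta^2/2$.

*Part 2.* The correct state has numerator at least $1+\alpha$. Every other state has numerator at most $\alpha+\epsilon<1+\alpha$.

*Part 3.* Put $M=\lceil\sqrt{2V/\eta}\,\rceil$ and $t_i=(i/M)^2$. Define
$$\Lambda(x)=\min_{1\le i\le M}\bigl(\log t_i+x/t_i-1\bigr).$$
This is a minimum of tangents to the logarithm, so $e^{\Lambda(x)}\ge x$. For $x\in[t_{i-1},t_i]$, use $e^{-a}\le1-a+a^2/2$ with $a=1-x/t_i\ge0$. This gives
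$$e^{\Lambda(x)}\le x+\frac{(t_i-x)^2}{2t_i}\le x+\frac2{M^2}.$$
On $[0,1]$, the function $\Lambda-\Lambda(0)$ is a linear combination of $M$ ReLU units. Apply it to each $p(y)$. The softmax ignores the common shift, so
$$\tilde p(y)\ge\frac{p(y)}{1+2V/M^2}\ge e^{-2\eta}\widehat P_\alpha(y\mid c).$$
The divergence bound follows. ∎

## Appendix D Lower bounds

### D.1 Exact gathers

*Proof of Theorem 7.* Fix an active position in step 1. Fix all tokens except its routed states $y=(y_\delta)\in[V]^{\mathcal U}$. Let $\mathcal A$ be the space of *additive* functions $\sum_\delta F_\delta(y_\delta)$. It has dimension $m(V-1)+1$. Every member of $\mathcal A$ is an affine function of the Layer-1 output, so $d_{\rm model}\ge m(V-1)$.

*The MLP.* Let $X(y)$ be the stream before the MLP, and let $\mathcal X$ be the space of affine functions of $X(y)$. The hidden units together with $\mathcal X$ span a space containing $\mathcal A$. Therefore
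$$d_{\rm MLP}\ge\dim\mathcal A-\dim(\mathcal A\cap\mathcal X).$$
It suffices to show that $\dim(\mathcal A\cap\mathcal X)\le V$.

A key embedding is the sum of a token term and a position term. So routing cell $\delta$ has unnormalized weight $\lambda_\delta\phi(y_\delta)$, for positive numbers $\lambda_\delta$ and one positive function $\phi$. The partition function is $Z=Z_0+\sum_\delta\lambda_\delta\phi(y_\delta)$. Moreover, $ZF$ is additive for every $F\in\mathcal X$.

If $\phi$ is constant, then $X$ is affine in the $\lambda$-weighted sum of the state one-hots. That vector has constant coordinate sum, so $\dim\mathcal X\le V$.

Otherwise, fix states $a,a'$ with $\phi(a)\ne\phi(a')$. Let $F=\sum_\delta F_\delta\in\mathcal A\cap\mathcal X$. Mixed second differences of $ZF$ vanish. So for $\delta\ne\delta'$ and all states $v,v'$,
$$\lambda_\delta\bigl(\phi(a)-\phi(a')\bigr)\bigl(F_{\delta'}(v)-F_{\delta'}(v')\bigr)+\lambda_{\delta'}\bigl(\phi(v)-\phi(v')\bigr)\bigl(F_\delta(a)-F_\delta(a')\bigr)=0.$$
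Taking $(v,v')=(a,a')$ shows that any two of the numbers $(F_\delta(a)-F_\delta(a'))/\lambda_\delta$ sum to zero. Since $m\ge3$, they all vanish. The identity then makes every $F_{\delta'}$ constant. Thus $\dim(\mathcal A\cap\mathcal X)=1$.

*The positional table.* There are $V+3$ token types, so $X(y)$ ranges in an affine space of dimension at most $s=d_p+V+2$. By the standard bound for hyperplane arrangements, the hidden units have at most $\binom{d_{\rm MLP}+s}{s}$ activation patterns there.

Within one pattern, the gathered $0/1$ vector lies in an affine space of dimension at most $s$. Such a space contains at most $2^s$ vectors with $0/1$ entries, because at most $s$ coordinates determine the rest. Therefore
$$V^m\le\bigl(2e(1+d_{\rm MLP}/s)\bigr)^s.$$
If $d_{\rm MLP}\le CmV$ and $\sigma=s/m\le1$, this implies
$$(1-\sigma)\log2\le\sigma\log\bigl(2e(1+C/\sigma)\bigr).$$
The right side tends to zero with $\sigma$. So $\sigma$ is bounded below in terms of $C$. ∎

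### D.2 Arbitrary two-layer predictors

*Proof of Theorem 8.* Let $\mathcal C$ be the set of nonconstant configurations, so $|\mathcal C|=V^k-V\ge V^k/2$. For $c\in\mathcal C$, let $\bar c$ be the grid that equals $c$ on $D$ and zero elsewhere. Put $R=V|\mathcal G|$.

*Stage 1: the trajectories.* Alice holds a list $(c_1,\dots,c_R)\in\mathcal C^R$, and Bob holds $c\in\mathcal C$. Their trajectory begins with the time steps
$$\underbrace{\bar c_1,\ \mathbf 0,\ \dots,\ \bar c_R,\ \mathbf 0}_{\text{Alice}},\ \underbrace{\bar c,\ \mathbf 1,\ \bar c}_{\text{Bob}},$$
where $\mathbf 0$ and $\mathbf 1$ are constant grids. Every such prefix has positive probability under the prior. Bob's last separator is a query with configuration $c$.

Since $c$ is nonconstant, its matching precedents lie in the constant grids. Thus $n_{c,0}$ counts Alice's occurrences of $c$, and $n_{c,1}\ge1$ counts Bob's. In particular, the query is resolvable.

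- If $n_{c,0}=0$, then $\widehat P_\alpha(0\mid c)\le\frac{\alpha}{1+V\alpha}$.
- If $c$ is in Alice's list, then $n_{c,0}\ge n_{c,1}$. Hence $\widehat P_\alpha(0\mid c)\ge\frac{n_{c,1}+\alpha}{2n_{c,1}+V\alpha}\ge\frac{1+\alpha}{2+V\alpha}$.

These two bounds differ by at least $\Gamma=1/(2(2+V\alpha))$. By Pinsker's inequality, $|p(0)-\widehat P_\alpha(0\mid c)|\le\Gamma/4$. Also $2^{-b}\le\Gamma/8$. So if Bob knows $p(0)$ to within $2^{-b}$, he can accept every entry of Alice's list and reject whenever $n_{c,0}=0$. For a fixed list, he then accepts at most $N$ configurations.

*Stage 2: the protocol.* For a given head and query vector, Alice's keys act as a single key. Its score is their log-partition function, and its value is their attention average. These *summaries* comprise at most $2w$ numbers per layer and query. By causality, Alice can compute her keys and values in both layers without Bob.

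1. Alice sends her Layer-1 summaries for every position in Bob's block and every token that may occur there. There are at most $6V|\mathcal G|=6R$ such pairs.
2. Bob computes his Layer-1 outputs and sends the one at the final query.
3. Alice returns her Layer-2 summaries for that vector. Bob completes the forward pass.

Every linear map has $\ell_\infty$ operator norm at most $2^{2b}$, and attention outputs are convex combinations. So all activations, scores and summaries are bounded by $2^{O(b)}$. ReLU and log-sum-exp are $1$-Lipschitz in $\ell_\infty$, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. The computation has a bounded number of stages, so it amplifies message errors by at most $2^{O(b)}$.

Round every transmitted number to a multiple of $2^{-Cb}$, for a large absolute constant $C$. This changes the result by at most $2^{-b}$. The first message then has $O(Rwb)$ bits, and each of the other two has $O(wb)$ bits.

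*Stage 3: counting.* Some first message is shared by a family $\mathcal F$ of at least $|\mathcal C|^R2^{-O(Rwb)}$ lists. Fix that message. Bob's message is now a function $q(c)$, and his decision depends only on $c$ and Alice's reply.

Consider a pair $(q,a)$ of second and third messages that occurs for some list in $\mathcal F$. Let $Y_{q,a}$ be the set of $c$ with $q(c)=q$ that Bob accepts on reply $a$. Every member of $Y_{q,a}$ is accepted against that one list. Hence $|Y_{q,a}|\le N$.

Every entry of every list in $\mathcal F$ belongs to one of these sets, and there are at most $2^{O(wb)}$ sets. It follows that
$$|\mathcal C|^R\,2^{-O(Rwb)}\le|\mathcal F|\le\bigl(N\,2^{O(wb)}\bigr)^R.$$
Taking logarithms and using $N\le2^b$ gives $k\log V=O(wb)$. ∎
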